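# The Bayesian exponentially tilted empirical likelihood when stacked moment conditions have a singular covariance

Claude

*Autonomous unpublished manuscript*

## Summary

A posterior can be attached to a doubly robust or standardization estimator by stacking its estimating equation with those of its working models and forming the exponentially tilted empirical likelihood. Existing Bernstein–von Mises theorems require the stacked equations to have a nonsingular covariance. For several standard estimators this requirement fails under natural null hypotheses, although the estimator remains asymptotically normal. We find the limiting posterior in such cases, for smooth just-identified moment conditions with square-integrable envelopes and a continuous positive prior. The usual normal limit is multiplied by the leading term of the square root of the covariance determinant. The determinant may vanish to any finite order, provided that this term is not identically zero on the support of the normal limit. For example, consider a randomized trial with no treatment effect, analysed by standardizing a correctly specified logistic model that is linear in dose and has a bounded continuous prognostic covariate. The equal-tailed 95% credible interval for a risk difference has limiting coverage 0.838 with two arms and 0.665 with three, and this limit tends to zero as arms are added. Dividing the likelihood by the square root of the sample determinant, after a tail truncation, restores the normal limit. For a class containing all our examples, it does so at every rate of approach to the singularity.

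**Keywords:** Bernstein–von Mises theorem; Double robustness; Exponentially tilted empirical likelihood; M-estimation; Singular covariance; Standardization.

## 1 Introduction

Consider an estimator computed in two stages. Working models are fitted first, and a population mean is then estimated by averaging a function of the data and the fitted parameters. Augmented inverse probability weighting (Robins et al., 1994) and regression standardization both take this form. Yiu et al. (2020) proposed stacking the estimating equations of the two stages and combining the resulting exponentially tilted empirical likelihood (Schennach, 2005) with a prior. They proved that, for any continuous positive prior, the posterior is asymptotically normal and agrees with the estimator in centre and variance. Luo et al. (2023) used the same likelihood for treatment effects.

The theorems of Yiu et al. (2020) assume that the stacked equations have a nonsingular covariance at the true parameter. Stacking, however, can destroy this property. The function averaged in the second stage is often the sum of a weighted residual, which is already among the first-stage equations, and a fitted value or contrast. If the latter is the same for every individual, the last equation is a linear combination of the others. This can happen when stratum means are equal, when a treatment effect is constant, or when a treatment has no effect. The estimator and its Wald interval remain valid in these cases. We ask whether the posterior does.

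The Bernstein–von Mises theorems that we know for such posteriors do not cover a loss of rank at the true parameter (Chib et al., 2018, 2022; Tang & Yang, 2022; Kim et al., 2023; Sueishi, 2024). Singular moment covariances have been studied for frequentist tests by Andrews & Guggenberger (2019) and Grant & Smith (2019). A test depends on the value of a criterion function, whereas a posterior also depends on the volume of the region in which the criterion is large. Such volume effects are central to the theory of singular parametric models (Watanabe, 2009). There the Fisher information degenerates, while here the parameter is identified to first order and the estimator is asymptotically normal.

In this paper we prove a Bernstein–von Mises theorem for smooth just-identified moment conditions that allows the covariance determinant to vanish to any finite order. Under a nondegeneracy condition on the leading term, the normal limit is multiplied by a homogeneous function that is zero at the true parameter. The condition is automatic for analytic two-stage equations that have a nonsingular first stage and are not singular everywhere. We identify exactly which linear functions of the parameter keep their usual normal posterior, and obtain limiting coverage probabilities, which can be arbitrarily small.

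We then show that a determinant correction removes the distortion, without the user having to locate the singularity. Three standard estimators serve as applications. All proofs are given in the Supplementary Material at the end of the paper.

## 2 Theory and proposal

### 2.1 Exponentially tilted empirical likelihood

Let $D_1,\ldots,D_n$ be independent copies of $D\sim P_0$, and let $g(d,\theta)\in\mathbb R^m$ for $\theta\in\Theta\subset\mathbb R^m$. Write $g_i=g(D_i,\theta)$ and

$$
\bar g_n(\theta)=\frac1n\sum_{i=1}^n g_i,\qquad \Omega_n(\theta)=\frac1n\sum_{i=1}^n(g_i-\bar g_n)(g_i-\bar g_n)^{\mathrm T},\qquad \Omega(\theta)=\operatorname{var}_{P_0}\{g(D,\theta)\}.
$$

The exponentially tilted empirical likelihood is $L_n(\theta)=\prod_i np_i$, where $(p_1,\ldots,p_n)$ has maximum entropy among probability vectors satisfying $\sum_i p_ig_i=0$. If there is no such vector, $L_n(\theta)=0$. Given a prior density $p$, the posterior density is proportional to $L_n(\theta)p(\theta)$.

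**Assumption 1.**

(i) The set $\Theta$ is compact, and $E_{P_0}\{g(D,\theta)\}$ has a unique zero $\theta_0$, which is an interior point.

(ii) For every $d$, the function $g(d,\cdot)$ is continuous on $\Theta$ and continuously differentiable on a closed ball $\mathcal B$ centred at $\theta_0$. There is a function $F\geqslant1$ with $E_{P_0}\{F(D)^2\}<\infty$ that bounds $\|g\|$ on $\Theta$ and $\|\partial_\theta g\|$ on $\mathcal B$.

(iii) The matrix $G_0=E_{P_0}\{\partial_\theta g(D,\theta_0)\}$ is invertible.

(iv) The prior is proper, and its density is continuous and positive at $\theta_0$.

Nothing is assumed about the rank of $\Omega(\theta_0)$. Define

$$
\Sigma_0=G_0^{-1}\Omega(\theta_0)G_0^{-\mathrm T},\qquad Z_n=-n^{1/2}G_0^{-1}\bar g_n(\theta_0),
$$

and let $\mathcal R$ be the range of $\Sigma_0$, so that $Z_n\in\mathcal R$ almost surely. With probability approaching one, $\bar g_n$ has a unique zero $\hat\theta_n$. Moreover, $n^{1/2}(\hat\theta_n-\theta_0)=Z_n+o_p(1)$ converges in distribution to $N(0,\Sigma_0)$. The Wald interval for $c^{\mathrm T}\theta_0$ is therefore valid whenever $c^{\mathrm T}\Sigma_0c>0$.

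The two-stage estimators of § 1 have $\theta=(\eta,\gamma)$ and

$$
g(d,\theta)=\begin{pmatrix}U(d,\eta)\\ \phi(d,\eta)-\gamma\end{pmatrix},\tag{1}
$$

where $U$ fits the working models and $\gamma$ is the target. Informally, for fixed $\eta$, the values of $\gamma$ with appreciable likelihood fill a region of volume proportional to $\{\det\Omega(\theta)\}^{1/2}$. Integrating over $\gamma$ weights $\eta$ by this volume. The weight is locally constant when $\Omega(\theta_0)$ is nonsingular, but otherwise it can vary on the same scale as the likelihood.

### 2.2 The limiting posterior

**Assumption 2.** For some integer $\kappa\geqslant0$, the function $g(d,\cdot)$ is $\kappa$ times continuously differentiable on $\mathcal B$, with these derivatives bounded by $F$. The limit

$$
H(t)=\lim_{s\downarrow0}s^{-\kappa}\{\det\Omega(\theta_0+st)\}^{1/2}
$$

exists and is finite for every $t\in\mathbb R^m$, and $H$ is not identically zero on $\mathcal R$.

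It follows that $H^2$ is a homogeneous polynomial of degree $2\kappa$. The nonsingular case is $\kappa=0$, with $H$ constant. For analytic equations of the form (1), the assumption is mild.

**Proposition 1.** *Suppose that Assumption 1 holds, that $g$ has the form (1), and that $\operatorname{var}_{P_0}\{U(D,\eta_0)\}$ is nonsingular. Suppose also that $g(d,\cdot)$ is real analytic on $\mathcal B$, and that its derivatives of each order have a square-integrable envelope. Unless $\det\Omega$ vanishes throughout $\mathcal B$, Assumption 2 holds for some $\kappa$ and $F$.*

For $z\in\mathcal R$, let $\bar H(z)=E\{H(z+\xi)\}>0$, where $\xi\sim N(0,\Sigma_0)$. Define the probability measure

$$
Q_z(\mathrm dt)=\frac{H(t)}{\bar H(z)}\,N(z,\Sigma_0)(\mathrm dt).
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $\Lambda$ be any matrix for which $\Lambda\Sigma_0\Lambda^{\mathrm T}$ is nonsingular. The total variation distance between the posterior law of $n^{1/2}\Lambda(\theta-\theta_0)$ and the law of $\Lambda t$ under $Q_{Z_n}$ tends to zero in probability.*

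*(b) The posterior mean and covariance of $n^{1/2}(\theta-\theta_0)$ differ from those of $Q_{Z_n}$ by $o_p(1)$.*

*(c) The marginal likelihood satisfies*

$$
\int_\Theta L_n(\theta)p(\theta)\,\mathrm d\theta=n^{-(m+\kappa)/2}\,\frac{(2\pi)^{m/2}p(\theta_0)}{|\det G_0|}\{\bar H(Z_n)+o_p(1)\}.
$$

*The same conclusions hold under any sequence of data distributions contiguous to $P_0^n$.*

For $\kappa=0$ this is the usual Bernstein–von Mises theorem. For $\kappa\geqslant1$ we have $H(0)=0$. The procedure then behaves as though a normal likelihood had been combined with a nonlocal prior, in the sense of Johnson & Rossell (2010), although the user specified a prior that is positive at $\theta_0$. By contiguity, the distortion persists under local alternatives to the singular distribution.

### 2.3 Frequentist properties

Throughout this subsection, Assumptions 1 and 2 hold and $c^{\mathrm T}\Sigma_0c>0$.

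**Corollary 1.** *The total variation distance between the posterior of $c^{\mathrm T}\theta$ and $N(c^{\mathrm T}\hat\theta_n,\,c^{\mathrm T}\Sigma_0c/n)$ tends to zero in $P_0$-probability if and only if*

$$
H(t+s\Sigma_0c)=H(t)\qquad(t\in\mathcal R,\ s\in\mathbb R).\tag{2}
$$

*If $\kappa\geqslant1$, the vectors $c$ satisfying (2) lie in a proper linear subspace.*

When $\kappa=1$, the limiting posterior can only understate its own squared error. In the next result, $N(h,\Sigma_0)$ plays the role of the limiting law of $Z_n$ under a local alternative $\theta_0+n^{-1/2}h$.

**Proposition 2.** *Let $\kappa=1$, $h\in\mathcal R$ and $Z\sim N(h,\Sigma_0)$. Let $e(Z)$ and $s^2(Z)$ be the mean and variance of $c^{\mathrm T}t$ under $Q_Z$. Then*

$$
E[\{e(Z)-c^{\mathrm T}h\}^2]\geqslant E\{s^2(Z)\},
$$

*and the inequality is strict unless (2) holds.*

Coverage can be calculated when the determinant vanishes along a hyperplane.

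**Corollary 2.** *Suppose that $H(t)$ is proportional to $|b^{\mathrm T}t|^\kappa$ with $\kappa\geqslant1$, and let $\rho$ be the correlation between $b^{\mathrm T}\xi$ and $c^{\mathrm T}\xi$. Then (2) holds if and only if $\rho=0$.*

*For $0<q<1/2$, the $P_0$-coverage of the equal-tailed $1-2q$ credible interval for $c^{\mathrm T}\theta$ converges to a limit $C_\kappa(\rho)$, which is continuous in $\rho\in[-1,1]$. Moreover, $C_\kappa(\pm1)=2\Phi(z_\kappa)-1$, where $\Phi$ is the standard normal distribution function and $z_\kappa$ solves*

$$
\frac{E\{\exp(zX)\}}{E\{\exp(-zX)\}}=\frac{1-q}{q},\qquad X\geqslant0,\quad X^2\sim\chi^2_{\kappa+1}.\tag{3}
$$

*The numbers $C_\kappa(1)$ are smaller than $1-2q$ and decrease strictly to zero as $\kappa\to\infty$.*

**Table 1.** *Limiting coverage of 95% intervals when $|\rho|=1$, from numerical solution of (3); $\kappa=0$ is the nonsingular case*

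| $\kappa$ | 0 | 1 | 2 | 3 | 6 |
|---|---|---|---|---|---|
| $z_\kappa$ | 1.960 | 1.398 | 1.126 | 0.964 | 0.715 |
| Coverage | 0.950 | 0.838 | 0.740 | 0.665 | 0.525 |

### 2.4 A corrected likelihood

We propose replacing $L_n$ by

$$
L_n^*(\theta)=L_n(\theta)\{\det\Omega_n(\theta)\}^{-1/2}
$$

where $\det\Omega_n(\theta)>0$ and $L_n(\theta)\geqslant\exp(-n^{1/4})$, and by zero elsewhere. The truncation stops a very small determinant from giving weight to parameter values that the data have already excluded. The extra cost is one sample covariance and its determinant per likelihood evaluation.

The factor itself is familiar as the normalizing constant of a normal likelihood for the sample moments; see, for example, Andrews & Mikusheva (2022). Data-dependent modifications of the prior have also been studied for higher-order probability matching (Mukerjee, 2008). Here the factor acts at first order.

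The following structure lets us treat distributions that approach the singularity more slowly than contiguity allows.

**Assumption 3.** The function $g$ has the form (1), and for all $d$ and all $\eta$ near $\eta_0$,

$$
\phi(d,\eta)=\mu(\eta)+\Gamma(\eta)U(d,\eta)+M(\eta)v(d,\eta).
$$

Here $M(\eta)$ has full row rank for Lebesgue-almost every $\eta$, and $v(d,\cdot)$ is continuous and bounded by $F(d)$. The joint covariance of $U(D,\eta_0)$ and $v(D,\eta_0)$ under $P_0$ is nonsingular.

**Theorem 2.** *Suppose that Assumption 1 holds. Let the data be independent draws from $P_n$, where $P_n\to P_0$ in total variation and $F^2$ is uniformly integrable under $(P_n)$. Suppose that either*

*(a) Assumption 2 holds and $P_n^n$ is contiguous to $P_0^n$, or*

*(b) Assumption 3 holds.*

*Then, for large $n$, $E_{P_n}\{g(D,\theta)\}$ has a unique zero $\theta_n$, and $n^{1/2}(\hat\theta_n-\theta_n)\to N(0,\Sigma_0)$ in distribution. The posterior proportional to $L_n^*(\theta)p(\theta)$ is proper with probability approaching one. Whenever $\Lambda\Sigma_0\Lambda^{\mathrm T}$ is nonsingular, the law of $n^{1/2}\Lambda(\theta-\hat\theta_n)$ under this posterior converges to $N(0,\Lambda\Sigma_0\Lambda^{\mathrm T})$ in total variation, in probability.*

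In particular, corrected equal-tailed intervals cover $c^{\mathrm T}\theta_n$ with asymptotically nominal probability whenever $c^{\mathrm T}\Sigma_0c>0$. Part (b) places no restriction on the rate at which $P_n$ approaches $P_0$.

## 3 Applications

In each example, $\Theta$ is compact with $\theta_0$ in its interior, and the prior satisfies Assumption 1(iv). Assumption 3 holds with a square matrix $M$, so Theorem 2(b) applies. We verify Assumption 2 through the identity

$$
\{\det\Omega(\theta)\}^{1/2}=|\det M(\eta)|\,\big[\det\operatorname{var}_{P_0}\{U(D,\eta),v(D,\eta)\}\big]^{1/2},\tag{4}
$$

whose last factor is continuous and positive at $\eta_0$.

### 3.1 Doubly robust mean estimation with two strata

Take the observational setting of Yiu et al. (2020), with a covariate $W\in\{1,2\}$, a response indicator $R$ and an outcome $Y$ that is missing at random. Stratum $w$ has positive probability, response probability $\pi_w\in(0,1)$, outcome mean $\beta_w$ and outcome variance $\sigma_w^2\in(0,\infty)$. We keep $\pi_w$ bounded away from zero on $\Theta$.

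Let $U$ consist of $1(W=w)(R-\pi_w)$ and $1(W=w)R(Y-\beta_w)$ for $w=1,2$. The standard doubly robust estimator uses

$$
\phi=R(Y-\beta_W)/\pi_W+\beta_1+(\beta_2-\beta_1)\,1(W=2).
$$

The first term is a linear combination of components of $U$. Hence $v=1(W=2)$ and $M=\beta_2-\beta_1$. At the true parameter, the five components of $(U,v)$ are uncorrelated and have positive variances.

If the true stratum means are equal, (4) gives $\kappa=1$ and $H(t)\propto|t_{\beta_2}-t_{\beta_1}|$. The asymptotic covariance between $\hat\gamma$ and $\hat\beta_2-\hat\beta_1$ is $(\sigma_2^2/\pi_2-\sigma_1^2/\pi_1)/n$. With equal variances, therefore, the normal approximation to the posterior of $\gamma$ fails exactly when the response probabilities are unequal. If the strata are also equally likely, then $\rho=(\pi_1-\pi_2)/(\pi_1+\pi_2)$. The limiting coverage of the 95% interval then approaches 0.838 as $\pi_2/\pi_1\to0$, although both working models are correct.

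### 3.2 Regression on the inverse propensity score

Let $A$ be a binary treatment. Let $W$ be a bounded covariate vector that includes an intercept, with $E(WW^{\mathrm T})$ nonsingular. Put $\pi=\operatorname{expit}(\alpha^{\mathrm T}W)$ and $\zeta=A/\pi-(1-A)/(1-\pi)$.

The estimator of Scharfstein et al. (1999) and Bang & Robins (2005) fits $\pi$ by maximum likelihood and regresses $Y$ on $(W,A,\zeta)$. With residual $r=Y-\beta^{\mathrm T}W-\tau A-\psi\zeta$, the equations for the average treatment effect are

$$
U=\{(A-\pi)W^{\mathrm T},\,rW^{\mathrm T},\,rA,\,r\zeta\}^{\mathrm T},\qquad \phi=r\zeta+\tau+\frac{\psi}{\pi(1-\pi)}.
$$

Thus $v=1/\{\pi(1-\pi)\}$ and $M=\psi$.

Suppose that the propensity model is correct and $\pi(1-\pi)$ is not constant. Suppose also that $E(Y\mid W,A)=\beta_0^{\mathrm T}W+\tau_0A$, with constant finite conditional variance $\sigma^2>0$. Then $\psi_0=0$. The contrast of $\zeta$ between treatments is $v$, which is not constant, so $\zeta$ is not in the span of $(W,A)$. The covariance of $(U,v)$ is therefore block diagonal and nonsingular. Hence $\kappa=1$ and $H(t)\propto|t_\psi|$.

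Let $\tilde A$ be the residual from the linear projection of $A$ on $W$. Since $E(\zeta W)=0$ and $E(\zeta A)=1$, the projection of $\zeta$ on $(W,A)$ is $\tilde A/E(\tilde A^2)$. The influence function of $\hat\gamma$ is $r\zeta$, and that of $\hat\psi$ is proportional to $r\{\zeta-\tilde A/E(\tilde A^2)\}$. As $E(\zeta^2)=E(v)$,

$$
\rho^2=1-\frac{1}{E(\tilde A^2)E(v)}.
$$

This is positive, because $E(\tilde A^2)\geqslant E(1/v)>1/E(v)$. Under these conditions, the normal approximation to the posterior of the treatment effect fails for every value of $\tau_0$, and the inequality in Proposition 2 is strict.

### 3.3 Standardization in a randomized trial

Let the dose $A$ take values $a_1<\cdots<a_K$, each with positive probability, where $K\geqslant2$. Suppose that $A$ is independent of a covariate vector $W$, which satisfies the conditions at the start of § 3.2. A logistic model is fitted to a binary outcome, and the targets $\gamma_1,\ldots,\gamma_K$ are the standardized risks:

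$$
U=\begin{pmatrix}W\\A\end{pmatrix}\{Y-\operatorname{expit}(\beta^{\mathrm T}W+\tau A)\},\qquad \phi_j=\operatorname{expit}(\beta^{\mathrm T}W+\tau a_j).
$$

Suppose that the model is correct with $\tau_0=0$, and that $\beta_0^{\mathrm T}W$ has at least $K+1$ support points.

Let $v_k$ be the divided difference of $\operatorname{expit}$ at $\beta^{\mathrm T}W+\tau a_1,\ldots,\beta^{\mathrm T}W+\tau a_k$, extended continuously to $\tau=0$. Newton's interpolation formula gives

$$
\phi_j=\sum_{k=1}^j\tau^{k-1}\Big\{\prod_{l<k}(a_j-a_l)\Big\}v_k,\qquad \det M=\tau^{K(K-1)/2}\prod_{l<j}(a_j-a_l).
$$

At $\eta_0$, the variable $v_k$ is a polynomial of exact degree $k$ in $\operatorname{expit}(\beta_0^{\mathrm T}W)$. Hence $v$ has a nonsingular covariance, and it is uncorrelated with $U$. By (4),

$$
\kappa=K(K-1)/2,\qquad H(t)\propto|t_\tau|^\kappa .
$$

For $j>1$, the estimated risk difference satisfies

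$$
\hat\gamma_j-\hat\gamma_1=\hat\tau\,(a_j-a_1)E\{\operatorname{expit}'(\beta_0^{\mathrm T}W)\}+o_p(n^{-1/2}),
$$

so $\rho=1$. By Table 1, the 95% interval wrongly excludes zero with limiting probability about 0.16, 0.33 and 0.47 for two, three and four arms. If $\beta_0^{\mathrm T}W$ has infinite support, this limiting probability tends to one as $K$ increases.

Highest posterior density regions fail at every sample size. If $L_n(\theta)>0$, then $\gamma_j-\gamma_1$ is a weighted average of values of $\phi_j-\phi_1$. Since $W$ and $\Theta$ are bounded, this implies $|\tau|\leqslant C|\gamma_j-\gamma_1|$ for a constant $C$. Also $L_n\leqslant1$. For a bounded prior density, the marginal posterior density of the risk difference at $u$ is therefore $O(|u|)$ as $u\to0$, for every dataset for which the posterior exists. No highest-density region for the risk difference contains zero.

## 4 Discussion

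These examples do not contradict Yiu et al. (2020), whose assumptions exclude them. They show that the nonsingularity assumption can exclude the very hypothesis that a study is designed to test. Changing from one continuous positive prior to another does not help. Nor does using the empirical likelihood (Owen, 2001; Lazar, 2003): Lemmas S1 and S2 hold for that likelihood too, and hence so do Theorems 1 and 2.

When the factorization in Assumption 3 is known, an alternative is to make the mean of $v$ a parameter and treat $\gamma$ as a derived quantity. For square $M$, this amounts to a prior density on $\theta$ containing the factor $|\det M|^{-1}$. The correction in § 2.4 does not require the factorization to be found.

Our results concern just-identified equations of fixed dimension, and the coverage figures are limits as $n\to\infty$. We have not assessed their finite-sample accuracy. Overidentified equations, and equations whose leading determinant term vanishes throughout $\mathcal R$, are not covered by Theorem 1.

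## Supplementary Material

### S1 Two properties of the likelihood

Below, $C$ denotes a constant that may change from line to line, and $F_i=F(D_i)$. Let $S_n(\theta)$ be the nonnegative-definite square root of $\Omega_n(\theta)$. The proofs change variables from $\theta$ to $y$ through

$$
\bar g_n(\theta)=n^{-1/2}S_n(\theta)y.\tag{S1}
$$

Inverting a pivotal estimating function is an established device (Parzen et al., 1994). The point here is that the inversion can be controlled without any lower bound on the eigenvalues of $\Omega_n$.

Let $T_n(\theta)$ be the smallest norm of a solution $y$ of (S1), with $T_n(\theta)=\infty$ if there is none. When $\Omega_n(\theta)$ is nonsingular, define the maximal leverage

$$
\ell_n(\theta)=\max_i\,n^{-1}(g_i-\bar g_n)^{\mathrm T}\Omega_n^{-1}(g_i-\bar g_n).
$$

**Lemma S1.** *For every dataset and every $\theta$,*

$$
L_n(\theta)\leqslant\exp\big[\tfrac14-\tfrac13\min\{T_n(\theta),n^{1/2}\}\big].
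$$

*Proof.* Suppose that $L_n(\theta)>0$. Then $\bar g_n=-\sum_ip_i(g_i-\bar g_n)$ lies in the range of $\Omega_n$. Thus $T=T_n(\theta)$ satisfies $T^2=n\bar g_n^{\mathrm T}\Omega_n^+\bar g_n$, where $\Omega_n^+$ is the Moore–Penrose inverse.

If $\max_i|a^{\mathrm T}g_i|\leqslant1/2$, the inequality between arithmetic and geometric means gives

$$
L_n(\theta)\prod_i(1+a^{\mathrm T}g_i)\leqslant\Big\{\sum_ip_i(1+a^{\mathrm T}g_i)\Big\}^n=1.\tag{S2}
$$

For $T=0$, take $a=0$. Otherwise take $a=\Omega_n^+\bar g_n/\{2T(1+T^2/n)^{1/2}\}$, for which

$$
\sum_i(a^{\mathrm T}g_i)^2=\frac14,\qquad \sum_ia^{\mathrm T}g_i=\frac{T}{2(1+T^2/n)^{1/2}}\geqslant\frac{\min(T,n^{1/2})}{3}.
$$

The result follows from (S2) and the bound $\log(1+x)\geqslant x-x^2$ for $|x|\leqslant1/2$. ∎

**Lemma S2.** *Along any sequence of datasets and parameter values for which $\Omega_n$ is nonsingular, $T_n$ is bounded and $\ell_n\to0$, we have $\log L_n=-T_n^2/2+o(1)$.*

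*Proof.* The vectors $x_i=S_n^{-1}(g_i-\bar g_n)$ have sample mean zero, identity sample covariance and norms at most $(n\ell_n)^{1/2}$. The moment constraint reads $n^{1/2}\sum_ip_ix_i=-y$, with $y$ as in (S1). Put

$$
k_n(u)=n\log\Big\{n^{-1}\sum_i\exp(n^{-1/2}u^{\mathrm T}x_i)\Big\},\qquad p_i(u)\propto\exp(n^{-1/2}u^{\mathrm T}x_i).
$$

We have $np_i(u)\to1$ uniformly in $i$ and in bounded $u$. The Hessian of $k_n$ is the covariance of the $x_i$ under $p(u)$, so it tends to the identity uniformly on bounded sets. Since $k_n$ and its gradient vanish at zero, $k_n(u)=\|u\|^2/2+o(1)$ uniformly on bounded sets.

The convex function $k_n(u)+u^{\mathrm T}y$ therefore has a minimizer $u_n=-y+o(1)$. The first-order condition says that $p(u_n)$ satisfies the moment constraint. A feasible vector of this exponential form maximizes entropy. Hence $\log L_n=-k_n(u_n)=-\|y\|^2/2+o(1)$. ∎

Inequality (S2) holds for every feasible probability vector, so Lemma S1 also covers the empirical likelihood. That likelihood is at least $L_n$, and in the setting of Lemma S2 it is at most $\exp\{-T_n^2/2+o(1)\}$, by (S2) with $a=\Omega_n^{-1}\bar g_n$. Thus Lemma S2 covers it as well.

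### S2 The change of variables

Call a deterministic sequence of datasets, with sizes $n\to\infty$, *regular* if:

- $\bar g_n$ and $\Omega_n$ converge uniformly on $\Theta$ to their counterparts under $P_0$, and $\partial_\theta\bar g_n$ does so on $\mathcal B$;
- $n^{-1}\sum_iF_i^2\to E_{P_0}(F^2)$ and $\max_iF_i=o(n^{1/2})$.

By Assumption 1 and the uniform strong law, almost every sequence drawn from $P_0$ is regular. Put $J=G_0^{-1}\Omega(\theta_0)^{1/2}$, so that $JJ^{\mathrm T}=\Sigma_0$ and $J$ has range $\mathcal R$.

**Lemma S3.** *Under Assumption 1, along a regular sequence there is an $\varepsilon\in(0,1)$ such that the following statements hold for large $n$.*

*(a) For $\|y\|<\varepsilon n^{1/2}$, equation (S1) has exactly one solution $\vartheta_n(y)\in\Theta$. It lies in a fixed ball inside $\mathcal B$ on which $p$ is bounded, and $\hat\theta_n=\vartheta_n(0)\to\theta_0$.*

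*(b) The map $t_n(y)=n^{1/2}\{\vartheta_n(y)-\hat\theta_n\}$ has Lipschitz constant at most $C$. On each bounded set, the Lipschitz constant of $t_n(y)-Jy$ tends to zero.*

*(c) There are uniformly bounded functions $j_n$, converging locally uniformly to $|\det G_0|^{-1}$, such that for every measurable $f\geqslant0$,*

$$
\int_{T_n(\theta)<\varepsilon n^{1/2}}f(\theta)\,\mathrm d\theta=n^{-m/2}\int_{\|y\|<\varepsilon n^{1/2}}f\{\vartheta_n(y)\}\det S_n\{\vartheta_n(y)\}\,j_n(y)\,\mathrm dy.
$$

*Proof.* We use the inequality of Araki & Yamagami (1981), which in Frobenius norm states that

$$
\|(X^{\mathrm T}X)^{1/2}-(Y^{\mathrm T}Y)^{1/2}\|_{\mathrm F}\leqslant2^{1/2}\|X-Y\|_{\mathrm F}.
$$

Rectangular matrices are covered by padding with zeros. Apply it to the matrices with rows $n^{-1/2}(g_i-\bar g_n)^{\mathrm T}$ at two parameter values. This shows that $S_n$ is Lipschitz on $\mathcal B$, with constant at most $C(n^{-1}\sum_iF_i^2)^{1/2}\leqslant C$. Also $\|S_n\|\leqslant C$ on $\Theta$.

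For (a), choose a smaller closed ball $\mathcal B'$ about $\theta_0$ on which $p$ is bounded and $\|I-G_0^{-1}E_{P_0}\{\partial_\theta g(D,\theta)\}\|<1/4$ in operator norm. Consider the map

$$
\theta\mapsto\theta-G_0^{-1}\{\bar g_n(\theta)-n^{-1/2}S_n(\theta)y\}.
$$

For large $n$, it has Lipschitz constant at most $1/4+C\varepsilon$ on $\mathcal B'$, and it moves $\theta_0$ by at most $C\varepsilon+o(1)$. For small $\varepsilon$, it therefore maps $\mathcal B'$ into itself with Lipschitz constant at most $1/2$, and has a unique fixed point there.

Outside $\mathcal B'$, the left side of (S1) is bounded away from zero, whereas the right side has norm at most $C\varepsilon$. After reducing $\varepsilon$, there are no other solutions. Finally, $\|\hat\theta_n-\theta_0\|\leqslant2\|G_0^{-1}\bar g_n(\theta_0)\|\to0$.

For (b), put $\theta=\vartheta_n(y)$ and $\theta'=\vartheta_n(y')$. The contraction property gives $\|\theta-\theta'\|\leqslant Cn^{-1/2}\|y-y'\|$. Moreover,

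$$
n^{1/2}\{\bar g_n(\theta)-\bar g_n(\theta')\}=S_n(\theta)(y-y')+\{S_n(\theta)-S_n(\theta')\}y'.
$$

Uniformly for bounded $y$ and $y'$, the left side is $\{G_0+o(1)\}\{t_n(y)-t_n(y')\}$. The right side is $\Omega(\theta_0)^{1/2}(y-y')+o(1)\|y-y'\|$. This proves (b).

For (c), consider first the open set of $y$ at which $S_n\{\vartheta_n(y)\}$ is nonsingular. On this set $\vartheta_n$ is injective. It is also continuously differentiable, by the implicit function theorem and smoothness of the square root on positive-definite matrices. Its derivative is

$$
\partial_y\vartheta_n=n^{-1/2}\big\{\partial_\theta\bar g_n-n^{-1/2}\partial_\theta(S_ny)\big\}^{-1}S_n.
$$

Let $j_n$ be the reciprocal of the absolute determinant of the matrix in braces. After multiplication by $G_0^{-1}$, that matrix is within $1/2$ of the identity, and it tends to the identity uniformly for bounded $y$. Thus $j_n$ has the stated properties on this set. Elsewhere put $j_n=|\det G_0|^{-1}$.

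At any remaining $y$, choose $u\neq0$ in the kernel of $S_n\{\vartheta_n(y)\}$. Uniqueness in (a) gives $\vartheta_n(y+su)=\vartheta_n(y)$ for small $s$. The Jacobian determinant of $\vartheta_n$ is therefore zero at every such point where it exists. By the area formula for Lipschitz maps (Evans & Gariepy, 1992, § 3.3), the image of these points is Lebesgue null. The ordinary change of variables on the open set now gives (c). ∎

**Lemma S4.** *Suppose that the densities of $Y_n\in\mathbb R^m$ converge in $L^1$ to the density of $Y$. Let $a:\mathbb R^m\to\mathbb R^k$ be affine and onto. If $a_n(0)\to a(0)$ and the Lipschitz constant of $a_n-a$ tends to zero on each bounded set, then $a_n(Y_n)\to a(Y)$ in total variation.*

*Proof.* Append the same $m-k$ linear coordinates to $a$ and $a_n$ so that $a$ becomes bijective, and compose with its inverse. This reduces the problem to the case where $a$ is the identity. Mappings do not increase total variation distance, so by approximation we may assume that $Y_n$ and $Y$ share a continuous, compactly supported density.

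Take a ball containing this support in its interior. For large $n$, the map $a_n$ is injective on the ball, and its image covers the support by the contraction principle. Its Jacobian determinant tends to one in essential supremum. The density of $a_n(Y)$ therefore converges almost everywhere to that of $Y$, and Scheffé's lemma applies. ∎

### S3 The sample determinant

**Lemma S5.** *Under Assumptions 1 and 2, $H^2$ is a homogeneous polynomial of degree $2\kappa$, and the following statements hold $P_0$-almost surely.*

*(a) For large $n$, $\det S_n(\theta)\leqslant C\|\theta-\theta_0\|^\kappa$ on $\mathcal B$.*

*(b) Whenever $u_n\to t$, we have $n^{\kappa/2}\det S_n(\theta_0+n^{-1/2}u_n)\to H(t)$.*

*(c) If in addition $H(t)>0$, then $\ell_n(\theta_0+n^{-1/2}u_n)\to0$.*

*Proof.* For a set $I$ of $m+1$ indices, let $\omega_I(\theta)$ be the determinant with rows $(1,g_i^{\mathrm T})$, $i\in I$. Let $F_I=\prod_{i\in I}F_i$, which is square integrable by independence. The Cauchy–Binet formula and its integral version give

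$$
\det\Omega_n(\theta)=n^{-(m+1)}\sum_I\omega_I(\theta)^2,\qquad \det\Omega(\theta)=\frac{E\{\omega_I(\theta)^2\}}{(m+1)!}.\tag{S3}
$$

All derivatives of $\omega_I$ up to order $\kappa$ are bounded by $CF_I$. Let $\omega_{I,k}$ be the homogeneous term of degree $k$ in its Taylor expansion at $\theta_0$. If all terms of degree below $k\leqslant\kappa$ vanish almost surely, dominated convergence gives

$$
s^{-2k}\det\Omega(\theta_0+st)\to E\{\omega_{I,k}(t)^2\}/(m+1)!\qquad(s\downarrow0).\tag{S4}
$$

Since $H$ is finite, induction shows that all terms of degree below $\kappa$ vanish almost surely. Thus $H(t)^2$ is the limit in (S4) with $k=\kappa$.

Taylor's theorem now gives

$$
|\omega_I(\theta_0+u)|\leqslant CF_I\|u\|^\kappa,\qquad |\omega_I(\theta_0+u)-\omega_{I,\kappa}(u)|\leqslant r_I(\delta)\|u\|^\kappa,
$$

the first bound on $\mathcal B$ and the second for $\|u\|\leqslant\delta$. Here $r_I(\delta)\leqslant CF_I$ is symmetric in the observations and tends to zero as $\delta\downarrow0$. Hence $E\{r_I(\delta)^2\}\to0$.

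A U-statistic with an integrable kernel converges almost surely to its mean (Serfling, 1980, § 5.4). Apply this to $F_I^2$, to $r_I(\delta)^2$ for rational $\delta$, and to the finitely many coefficients of $\omega_{I,\kappa}^2$. Together with (S3) and Minkowski's inequality, this proves (a) and (b).

For (c), let $X$ have rows $(1,g_i^{\mathrm T})$, and let $X_{-i}$ omit row $i$. The matrix determinant lemma and the Cauchy–Binet formula give

$$
\frac1n+\frac1n(g_i-\bar g_n)^{\mathrm T}\Omega_n^{-1}(g_i-\bar g_n)=1-\frac{\det(X_{-i}^{\mathrm T}X_{-i})}{\det(X^{\mathrm T}X)}=\frac{\sum_{I\ni i}\omega_I^2}{\sum_I\omega_I^2}.
$$

At $\theta_0+n^{-1/2}u_n$, the numerator is at most $Cn^{-\kappa}F_i^2(\sum_jF_j^2)^m$. The denominator is $n^{m+1-\kappa}\{H(t)^2+o(1)\}$. The ratio is therefore at most $C\max_iF_i^2/n$, which tends to zero. ∎

### S4 Proofs of the main results

*Proof of Proposition 1.* Adding multiples of the column of ones shows that $\omega_I$ does not depend on $\gamma$. If all its Taylor coefficients vanished almost surely, analyticity and (S3) would make $\det\Omega$ zero throughout $\mathcal B$. Let $\kappa$ be the degree of the first term that does not vanish almost surely. By (S4), $H$ exists, is not identically zero, and depends only on the $\eta$-coordinates of $t$.

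Since $G_0$ is block triangular and $\operatorname{var}_{P_0}\{U(D,\eta_0)\}$ is nonsingular, the $\eta$-block of $\Sigma_0$ is nonsingular. Thus $\mathcal R$ projects onto the whole $\eta$-space, and $H$ is not identically zero on $\mathcal R$. ∎

*Proof of Theorem 1.* Fix a regular data sequence satisfying Lemma S5, and a subsequence along which $Z_n\to z\in\mathcal R$. Expanding $\bar g_n(\hat\theta_n)=0$ gives $n^{1/2}(\hat\theta_n-\theta_0)\to z$. By Lemma S3(b),

$$
n^{1/2}\{\vartheta_n(y)-\theta_0\}\to z+Jy,\qquad n^{1/2}\|\vartheta_n(y)-\theta_0\|\leqslant C(1+\|y\|).
$$

For $\|y\|<\varepsilon n^{1/2}$ define

$$
f_n(y)=n^{\kappa/2}\,(p\,L_n\det S_n)\{\vartheta_n(y)\}\,j_n(y),
$$

and put $f_n(y)=0$ otherwise.

The function $y\mapsto H(z+Jy)^2$ is a nonzero polynomial, so it is positive almost everywhere. At each such $y$, Lemma S5 shows that $\Omega_n\{\vartheta_n(y)\}$ is eventually nonsingular and that the maximal leverage tends to zero. In particular, $T_n\{\vartheta_n(y)\}=\|y\|$. Lemma S2 then gives

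$$
f_n(y)\to p(\theta_0)\,|\det G_0|^{-1}\exp(-\|y\|^2/2)\,H(z+Jy).\tag{S5}
$$

Wherever $f_n(y)>0$ we again have $T_n\{\vartheta_n(y)\}=\|y\|$. Lemmas S1 and S5(a) therefore give

$$
f_n(y)\leqslant C(1+\|y\|)^\kappa\exp(-\|y\|/3).
$$

Hence (S5) holds in $L^1$, even after multiplication by $1+\|y\|^2$.

By Lemma S1, the region $T_n(\theta)\geqslant\varepsilon n^{1/2}$ contributes at most $\exp(1/4-\varepsilon n^{1/2}/3)$ to $\int L_np$. This is negligible compared with every power of $n$. Since $\Theta$ is bounded, the region is also negligible for the first two posterior moments. Lemma S3(c) now gives (b) and (c) along the subsequence.

Up to an event of vanishing posterior probability, $n^{1/2}\Lambda(\theta-\theta_0)$ has the law of $n^{1/2}\Lambda(\hat\theta_n-\theta_0)+\Lambda t_n(Y_n)$, where $Y_n$ has density proportional to $f_n$. The matrix $\Lambda J$ has full row rank. Lemmas S3(b) and S4 show that this law converges in total variation to that of $\Lambda t$ under $Q_z$. By Lemma S4, so does the law of $\Lambda t$ under $Q_{Z_n}$. This proves (a) along the subsequence.

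Consequently, for each fixed $r$, every error term multiplied by $1(\|Z_n\|\leqslant r)$ tends to zero almost surely. Tightness of $Z_n$ gives convergence in probability, and contiguity preserves it. ∎

*Proof of Corollary 1.* Put $u=\Sigma_0c/(c^{\mathrm T}\Sigma_0c)$ and $z_\perp=z-u\,c^{\mathrm T}z$. Then $\xi_\perp$ is independent of $c^{\mathrm T}\xi$ and is a nondegenerate normal vector on $\mathcal R_\perp=\{t\in\mathcal R:c^{\mathrm T}t=0\}$. Under $Q_z$, the density of $x=c^{\mathrm T}t$ relative to $N(c^{\mathrm T}z,c^{\mathrm T}\Sigma_0c)$ is proportional to

$$
w(x,z_\perp)=E\{H(xu+z_\perp+\xi_\perp)\}.\tag{S6}
$$

The total variation distance between these two laws is continuous in $z$, and the limiting law of $Z_n$ has support $\mathcal R$. By Theorem 1, the normal approximation therefore holds if and only if $w(\cdot,z_\perp)$ is constant for every $z_\perp\in\mathcal R_\perp$. By completeness of the normal location family on $\mathcal R_\perp$ and continuity of $H$, this is equivalent to (2).

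The vectors satisfying (2) form a linear subspace. If it were all of $\mathbb R^m$, then $H$ would equal $H(0)$ throughout $\mathcal R$. For $\kappa\geqslant1$ we have $H(0)=0$, contrary to Assumption 2. ∎

*Proof of Proposition 2.* Let $\sigma^2=c^{\mathrm T}\Sigma_0c$, and let primes denote derivatives in the direction $\Sigma_0c$. Differentiating the identity

$$
\bar H(z+s\Sigma_0c)=E\{H(z+\xi)\exp(sc^{\mathrm T}\xi-s^2\sigma^2/2)\}
$$

gives $e(z)=c^{\mathrm T}z+B(z)$ and $s^2(z)=\sigma^2+B'(z)$, where $B=\bar H'/\bar H$.

When $\kappa=1$, $H$ is a seminorm. Thus $\bar H$ is convex and even, so $\bar H\geqslant\bar H(0)>0$. Its first two directional derivatives are bounded because $H$ is Lipschitz. Gaussian integration by parts gives

$$
E[\{e(Z)-c^{\mathrm T}h\}^2]-E\{s^2(Z)\}=E\{B'(Z)+B(Z)^2\}=E\{\bar H''(Z)/\bar H(Z)\}\geqslant0.
$$

Equality forces $\bar H$ to be affine along every line in $\mathcal R$ with direction $\Sigma_0c$. A positive affine function on a line is constant. Completeness of the normal location family on $\mathcal R$ then gives (2). ∎

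*Proof of Corollary 2.* Condition (2) reduces to $b^{\mathrm T}\Sigma_0c=0$. By Theorem 1, the posterior probability that $c^{\mathrm T}\theta\leqslant c^{\mathrm T}\theta_0$ converges in distribution to $V=Q_Z(c^{\mathrm T}t\leqslant0)$, where $Z\sim N(0,\Sigma_0)$.

For fixed $z_\perp$, the laws described by (S6) form an exponential family in $c^{\mathrm T}z$, with almost everywhere positive densities. Thus $V$ is strictly decreasing in $c^{\mathrm T}Z$ given $Z_\perp$, and has no atoms. The coverage therefore converges to $\operatorname{pr}(q\leqslant V\leqslant1-q)$.

After standardization, $V$ has the law of

$$
\frac{E\{|\rho X_1+(1-\rho^2)^{1/2}X_2|^\kappa\,1(X_1\leqslant0)\mid Z^*\}}{E\{|\rho X_1+(1-\rho^2)^{1/2}X_2|^\kappa\mid Z^*\}},
$$

where $Z^*\sim N(0,I_2)$ and $(X_1,X_2)\mid Z^*\sim N(Z^*,I_2)$. This ratio is continuous in $\rho$, and hence so is the limiting coverage.

For $|\rho|=1$, the odds $(1-V)/V$ equal the left side of (3) at $z=Z_1^*$. That function increases strictly from zero to infinity, and is inverted when $z$ changes sign. This gives $C_\kappa(\pm1)=2\Phi(z_\kappa)-1$.

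For $z>0$, the left side of (3) increases strictly with $\kappa$, by stochastic ordering of chi-squared laws. At $\kappa=0$ it equals $\Phi(z)/\Phi(-z)$, which gives coverage $1-2q$. It is also at least $\exp\{zE(X)\}$. Hence $z_\kappa\leqslant\log\{(1-q)/q\}/E(X)$, which tends to zero as $\kappa\to\infty$. ∎

*Proof of Theorem 2.* For any fixed function bounded by $CF^2$, truncation shows that its sample mean under $P_n$ converges in probability to its $P_0$-mean. Continuity in $\theta$ and compactness give finite bracketing, so the uniform limits in the definition of regularity hold in $P_n$-probability. Uniform integrability also gives $\max_iF_i=o_p(n^{1/2})$.

The function $E_{P_n}\{g(D,\theta)\}$ converges uniformly on $\Theta$, and its derivative converges uniformly on $\mathcal B$. The contraction argument of Lemma S3 gives a unique zero $\theta_n\to\theta_0$. By Lindeberg's theorem, $n^{1/2}\bar g_n(\theta_n)\to N\{0,\Omega(\theta_0)\}$ in distribution. Expanding $\bar g_n(\hat\theta_n)=0$ gives the stated limit for $\hat\theta_n$.

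Now work along a regular sequence. By Lemma S1, $L_n^*(\theta)>0$ implies $T_n(\theta)<\varepsilon n^{1/2}$ for large $n$. The determinant in Lemma S3(c) cancels, so the corrected posterior is the image under $\vartheta_n$ of the density proportional to

$$
f_n^*(y)=(p\,L_n)\{\vartheta_n(y)\}\,j_n(y)\,1[L_n^*\{\vartheta_n(y)\}>0]\leqslant C\exp(-\|y\|/3).
$$

By dominated convergence and Lemmas S3(b) and S4, it suffices to prove that

$$
f_n^*(y)\to p(\theta_0)\,|\det G_0|^{-1}\exp(-\|y\|^2/2)\tag{S7}
$$

in Lebesgue measure on bounded sets.

In case (a), the argument leading to (S5) gives (S7) almost everywhere along the subsequences used there. The conclusion thus holds in $P_0$-probability, and by contiguity in $P_n$-probability.

In case (b), add to the definition of regularity the uniform convergence, near $\eta_0$, of the sample covariance of $(U,v)$. This also holds in $P_n$-probability. That covariance is then uniformly positive definite near $\eta_0$ for large $n$. Hence $\Omega_n(\theta)$ is nonsingular there whenever $M(\eta)$ has full row rank.

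The centred sample columns of $g$ lie in the span of those of $(U,v)$. Leverages are diagonal entries of the orthogonal projections onto these spans, so

$$
\ell_n(\theta)\leqslant C\max_iF_i^2/n\to0.
$$

By Lemma S2, (S7) holds uniformly on bounded sets, apart from those $y$ for which $M$ is rank deficient at $\vartheta_n(y)$.

It remains to show that this exceptional set is small. The $\eta$-block of $\Sigma_0$ is nonsingular, as in the proof of Proposition 1. For standard normal $Y$, Lemma S4 therefore shows that the $\eta$-component of $t_n(Y)$ converges in total variation to an absolutely continuous law. The rank-deficient values of $\eta$ form a Lebesgue-null set, and this remains true after centring and scaling. The exceptional set of $y$ thus has normal measure tending to zero, which proves (S7).

The conclusion holds along every regular sequence. Since the conditions defining regularity hold in $P_n$-probability, so does the conclusion. ∎
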